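# Joint Sampling of Multiple Networks with Unknown False-Match Rates: Exponential Quality Guarantees and Their Limits

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sampler of several online social networks (OSNs) must estimate averages over people while it observes only accounts. The guarantee of QMSampler for this task is a Chebyshev bound for two networks, expressed through overlap statistics that the sampler does not know. We give an exponential guarantee for a bounded attribute and any fixed number of networks, with arbitrary network sizes and sample sizes. The matching oracle errs independently on pairs of accounts. It recognizes a true match with known probability at least 1/2, and it reports false matches at an unknown rate, at most 1/4, that is fixed for each pair of networks.

The failure probability decays with an explicit exponent, the minimum of an overlap term and a false-match term. Both terms are optimal up to constant factors in the exponent and the error threshold, even for adaptive crawlers. The lower bound for the first term assumes that at most a quarter of the largest network is crawled. The lower bound for the second uses accounts of one person that carry different attribute values.

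## 1. INTRODUCTION

Many people hold accounts in several OSNs, so no single network represents the population. Shuai, Yang, Shen, Yu and Chen [1] therefore proposed sampling the networks jointly and merging the accounts with a matching oracle. They defined the *sampling quality* as the probability that the estimated mean of a node metric lies within a threshold of its mean in the perfectly merged network. Their main result [1, Theorem 7] bounds this quality for two networks and an oracle of given accuracy. It leaves three challenges.

**Unknown Overlap.** The bound treats the overlap as a stratum of known size. The error of estimating that size is not included, although it can be the dominant error.

**Unknown False Matches.** The number of candidate pairs is quadratic in the sample size, so even rare false matches can outnumber the true ones. A count of links cannot distinguish a larger overlap from a higher false-match rate.

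**High Confidence.** Chebyshev's inequality makes the failure probability only polynomially small. It does not reveal the real cost of high quality.

We address the three challenges together. Suppose, for illustration, that there are $g$ networks of $M$ accounts, that $n$ accounts are drawn from each, and that the false-match rates are at most $\beta$. In the model of Section 3.1, we make the following contributions.

- We construct a sampler that has error $O(\epsilon)$ except with probability $O(e^{-c\mathcal E})$, where
$$\mathcal E=\min\Big\{\frac{\epsilon^2n^g}{M^{g-1}},\ \frac{\epsilon^4n^3}{\beta^2M^4}\Big\}.$$
The second term is present only when $\beta M\ge\epsilon$. The sampler is given neither the overlaps nor the false-match rates. Theorem 1 covers all sizes and allocations.
- Theorem 2 proves matching lower bounds at every confidence level, under the two restrictions named in the abstract.
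- Under the same restrictions, we determine the number of accounts needed for a given quality. We also show that splitting a budget equally is optimal up to constants.

Section 2 reviews earlier work. Section 3 proves the two theorems, Section 4 applies them to the crawling scenarios of [1], and Section 5 concludes.

## 2. RELATED WORK

Multigraph sampling [2] and classical multiple-frame surveys [3] combine several sources when identities or frame memberships are available. Without that information, the problem contains the estimation of a number of classes, which goes back to Goodman [4] and Frank [5]. Wu and Yang [7] studied its sample complexity. Klusowski and Wu [6] found the minimax squared error for counting the components of a sampled chordal graph. For $N$ vertices in cliques of size at most $g$ and a small sampling rate $p$, their rate is $\min\{N^2,N/p^g\}$. Our overlap term extends this rate to unequal sizes, unequal sampling rates and all confidence levels. The observed edges in these works are error-free.

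Chang, Kolaczyk and Yao [8] correct subgraph counts for edge errors, and use replicate networks when the error rates are unknown. Dasylva, Goussanou and Nambeu [9] estimate linkage errors from the number of links per record, an idea that our calibration step shares. Closest to our false-match term are Wee and Mao [10] and Addario-Berry et al. [11]. They detect a planted matching in a fully observed random graph whose density has been adjusted, and the threshold $n^{-1/2}$ and the use of two-edge paths are due to them. We need a finite-sample version for estimation, with a matching of any size, unequal sides and exponentially small failure probability.

We also borrow the even–odd construction of approximate inclusion–exclusion [12], the disjointness bound of Erdős and Tetali [13], and truncated means (see [14]).

## 3. SAMPLING QUALITY

### 3.1 Model and Main Results

There are $g\ge2$ networks of known sizes $N_1\ge\dots\ge N_g$. Every account belongs to one person, and a person has at most one account in each network. Crawling an account reveals its value in $[0,1]$.

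A known *merge rule* maps the values of a person's accounts to her attribute in $[0,1]$. The target $\mu$ is the mean attribute over all persons. The *priority rule* takes the value from the person's network of lowest index. When the accounts of each person agree, this is the node attribute of [1]. A scaled sum of values gives the additive degrees of [1], provided that crawling an account reveals its degree.

For crawled accounts $u$ and $v$ from different networks $i$ and $j$, the oracle returns $Y_{uv}\in\{0,1\}$. The pair is *linked* if $Y_{uv}=1$. Let $z_{uv}$ indicate that the two accounts have the same owner. The answers are independent, do not change on repetition, and satisfy
$$\Pr(Y_{uv}=1)=\begin{cases}\alpha&\text{if }z_{uv}=1,\\ \beta_{ij}&\text{if }z_{uv}=0.\end{cases}$$
Here $\alpha\in[1/2,1]$ is known, while the rates $\beta_{ij}\le\beta\le1/4$ are unknown. This is our formalization of the practical oracle of [1]. The quality of an estimate $\hat\mu$ is $Q(\epsilon)=\Pr(|\hat\mu-\mu|\le\epsilon)$.

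A sampler crawls at most $n_j$ accounts of network $j$, where $1\le n_j\le N_j$. Put $p_j=n_j/N_j$ and $n_{ij}=\min(n_i,n_j)$. For a nonempty set $S$ of networks, put $p_S=\prod_{j\in S}p_j$ and $s_S=\min_{j\in S}N_j$.

**Definition 1.** For $0<\epsilon\le1$, let $m=\epsilon N_1$ and
$$\mathcal E_1=\min_{S:\ s_S\ge m}\frac{m^2p_S}{s_S},\qquad 
\mathcal E_2=\min_{\substack{i<j:\ N_j\ge m,\\ \beta N_iN_j\ge m}}\frac{m^4p_i^2p_j^2}{\beta^2N_i^2N_j^2\,n_{ij}}.$$
An empty minimum is infinite. The *quality exponent* is $\mathcal E=\min(\mathcal E_1,\mathcal E_2)$.

The positive constants $c$ and $C$, and those in $O(\cdot)$, depend only on $g$ and may change between occurrences.

**Theorem 1.** *For every merge rule there is a sampler with the following property. It draws uniform samples without replacement and takes as input only the $N_j$, the $n_j$, $\alpha$, $\epsilon$ and a parameter $L$. Whenever $1\le L\le c\,\mathcal E$, it satisfies*
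$$Q(C\epsilon)\ge1-Ce^{-L}$$
*on every instance. In particular, if the bound $\beta$ is known, it achieves $Q(C\epsilon)\ge1-Ce^{-c\mathcal E}$.*

**Theorem 2.** *Assume the priority rule and $m\ge C$. Consider any sampler, possibly adaptive and informed of $\beta$.*

*(a) If $n_1\le N_1/4$, then $Q(c\epsilon)\le1-ce^{-C\mathcal E_1}$ on some instance in which the accounts of each person agree and no false matches occur.*

*(b) For all $n_1,\dots,n_g$, we have $Q(c\epsilon)\le1-ce^{-C\mathcal E_2}$ on some instance.*

Part (a) shows that the cost of the unknown overlap cannot be omitted. Take two networks of size $M$, an accurate oracle, and $n\to\infty$ with $n=o(\sqrt M)$. The stratified bound of [1, Theorem 4] then tends to 1 at every fixed threshold. Yet at some fixed threshold, every sampler fails with probability bounded away from zero.

Part (b) uses accounts of one person with different values. If values are known to agree, two accounts with different values are a known non-match and can help to calibrate the oracle. Theorem 1 still applies in that case, but we do not claim that $\mathcal E_2$ is necessary there.

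### 3.2 Overlap Sampling with an Accurate Oracle

Sections 3.2–3.4 prove Theorem 1. We write *w.h.p.* for probability at least $1-Ce^{-L}$.

We use Bernstein's inequality in the following form. If independent variables are bounded by $\tau$ and their variances sum to at most $V$, then w.h.p. their sum is within $O(\sqrt{VL}+\tau L)$ of its mean. This also holds for draws without replacement, with $V$ computed as for draws with replacement [15, Theorem 4]. We write $\psi_\tau$ for clipping to $[-\tau,\tau]$, and note that $|\psi_\tau(x)-x|\le x^2\mathbf 1_{|x|>\tau}/\tau$.

The sampler discards every network with $N_j<m$. Until the end of Section 3.4, indices refer to retained networks. Each of these has $n_j\ge\mathcal E\ge1/c$. The sampler splits its sample at random into a *calibration sample* and a disjoint *counting sample* $U_j$, both of size $2\lfloor n_j/4\rfloor$.

From now on, $n_j$ and $p_j$ refer to this even size. The change reduces $\mathcal E$ by at most a constant factor, so we may assume $1\le L\le\mathcal E$. This means that, for all $S$ and all $i\ne j$,
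$$Ls_S\le m^2p_S,\quad\text{hence}\quad L\le mp_S\le s_Sp_S, \tag{1}$$
$$\beta N_iN_j\le m\quad\text{or}\quad \beta N_iN_j\sqrt{Ln_{ij}}\le m^2p_ip_j. \tag{2}$$

**Lemma 1.** *For $i\ne j$,*
$$L\beta N_iN_j\le m^2p_ip_j\qquad\text{and}\qquad \beta^2N_i^2\le mp_i. \tag{3}$$

*Proof.* In the first case of (2), both claims follow from (1) and $\beta N_i\le1$. In the second case, (1) gives $n_{ij}\ge L$, which proves the first claim. Moreover, $n_{ij}\ge mp_ip_j$ and $N_j\ge m$, so
$$\beta^2N_i^2\le \frac{m^4p_i^2p_j^2}{N_j^2n_{ij}}\le mp_ip_j.\qquad\square$$

An *$S$-tuple* consists of one account from each network in $S$. It is *genuine* if its accounts have one owner, and *false* otherwise. Fix a function $h$ of the values in a tuple, with $|h|\le1$. Let $T_S$ be the sum of $h$ over all genuine $S$-tuples, and let $\mathcal G_S$ be the set of genuine $S$-tuples in the counting samples.

**Lemma 2.** *W.h.p., $|\mathcal G_S|=O(s_Sp_S)$ and $\sum_{\mathcal G_S}h=p_ST_S+O(mp_S)$. If we keep only the tuples that are linked on $t$ prescribed pairs of networks, the sum is w.h.p. $\alpha^tp_ST_S+O(mp_S)$.*

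*Proof.* There are at most $s_S$ genuine tuples. Expose the samples one network at a time, and let $q$ be the product of the sampling rates exposed so far. Each step is a sample without replacement, and $L\le s_Sq$ by (1).

By induction and Bernstein's inequality, $O(s_Sq)$ tuples survive. Also, each step changes the sum of $h$ over the survivors, divided by $q$, by $O(\sqrt{Ls_S/q})=O(m)$.

Finally, the oracle keeps the tuples of $\mathcal G_S$ independently with probability $\alpha^t$. This causes a deviation of $O(\sqrt{Ls_Sp_S})=O(mp_S)$. $\square$

### 3.3 Calibrating a Practical Oracle

An account has at most one true partner in another network. Its number of links is therefore slightly less dispersed than a binomial variable, and the deficit identifies the false-match rate.

**Lemma 3.** *From the calibration samples one can compute $b_{ij}\in[0,1/4]$ such that, conditionally on all sampled sets, w.h.p.*
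$$|b_{ij}-\beta_{ij}|=O\big(m/(N_iN_j)\big).$$

*Proof.* Call the $n=n_{ij}$ accounts of the smaller calibration sample *rows*, and let $n'$ be the size of the other sample. Put
$$r=mp_ip_j/n\le1,\qquad d=\beta_{ij}n',\qquad \gamma=\alpha-\beta_{ij}\ge1/4.$$
We must estimate $d$ within $O(r)$. Condition (2) implies that $d\le r$ or $d^2L\le nr^4$.

If $L>nr^2$, either alternative gives $d\le r$, and we output $b_{ij}=0$. Otherwise,
$$L\le nr^2,\qquad d^2L\le nr^4,\qquad dL\le nr^3, \tag{4}$$
where the last inequality is the geometric mean of the first two.

For a row, let $D$ be its number of links, and let $z$ indicate that its true partner lies in the other sample. Let $\kappa$ be the average of $z$ over the rows, and put $\rho=\gamma\kappa$. The variables $D$ are independent, and
$$\mathbb ED=d+\gamma z,\qquad \tfrac{n'}{n'-1}\,\mathbb E\,D(D-1)=d^2+2d\gamma z.$$
By (4) and Bernstein's inequality, the average $\bar D$ equals $d+\rho+O(r)$ w.h.p. It remains to estimate $\rho$.

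*The statistic.* Split the rows at random into two halves, and pair the halves by a random bijection. For each pair define
$$W=DD'-\frac{n'}{2(n'-1)}\big(D(D-1)+D'(D'-1)\big).$$
The moment formulas give $\mathbb EW=\gamma^2zz'$.

Let $H$ count the pairs with $z=z'=1$. W.h.p. the two halves have $z$-averages $\kappa+\xi$ and $\kappa-\xi$ with $\xi=O(r)$. Given the halves, $H$ is hypergeometric with mean $(\kappa^2-\xi^2)n/2$. Hence w.h.p.
$$2H/n=\kappa^2+O(r(r+\kappa)). \tag{5}$$
We condition on such a pairing.

*Its second moment.* Write $D=I+F$, where $I\le z$ counts the true link and the binomial variable $F$ counts the false links. We claim that $R=W-II'$ satisfies
$$\mathbb ER^2=O\big(d(d+z+z')\big). \tag{6}$$
Suppose that $d\le1$. Then $R$ is a linear combination, with bounded coefficients, of two kinds of terms. The terms $IF,IF',I'F,I'F'$ have second moments $O(d(z+z'))$. The terms $FF',F(F-1),F'(F'-1)$ have second moments $O(d^2)$.

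Suppose that $d>1$. Since $D,D'\le n'$, we have $|W|\le (D-D')^2+D+D'$. The means of $D$ and $D'$ differ by at most 1, and their fourth central moments are $O(d^2)$. Thus $\mathbb EW^2=O(d^2)$, which completes the proof of (6).

*Clipping.* Set $\tau=2nr^2/L\ge2$. Summing (6) over the pairs and using (4) gives
$$L\sum\mathbb ER^2=O\big(n^2r^3(r+\kappa)\big).$$
If $|W|>\tau$, then $W^2\le4R^2$. Clipping therefore changes $\sum\mathbb EW$ by $O(nr(r+\kappa))$. Also, by (4) and (5),
$$L\sum\mathbb EW^2\le2LH+2L\sum\mathbb ER^2=O\big(n^2r^2(r+\kappa)^2\big).$$
Define $\hat\rho\ge0$ by $\hat\rho^2=\max\{0,\frac2n\sum\psi_\tau(W)\}$. Bernstein's inequality, (5) and $\kappa\le4\rho$ give $|\hat\rho^2-\rho^2|=O(r(r+\rho))$ w.h.p.

Either $|\hat\rho-\rho|\le r$ or $\hat\rho+\rho\ge(r+\rho)/2$, and in both cases $|\hat\rho-\rho|=O(r)$. We output the point of $[0,1/4]$ nearest to $(\bar D-\hat\rho)/n'$. $\square$

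### 3.4 Overlap Sampling with a Practical Oracle

**Lemma 4.** *For every $S$, the sampler can compute $\hat T_S$ with $\hat T_S=T_S+O(m)$ w.h.p.*

*Proof.* For $|S|=1$, use $p_S^{-1}\sum_{\mathcal G_S}h$ and Lemma 2.

In the next two cases, we condition on samples and calibration results that satisfy Lemmas 2 and 3. The answers within the counting samples remain independent. Since $|T_S|\le s_S$, dividing by $\alpha-b_{ij}$ in place of $\alpha-\beta_{ij}$ costs only $O(m)$.

*Two networks.* For $S=\{i,j\}$, let
$$\hat T_S=\frac1{p_S(\alpha-b_{ij})}\sum_{x\in U_i,\,y\in U_j}h(x,y)(Y_{xy}-b_{ij}).$$
The sum has mean $(\alpha-\beta_{ij})\sum_{\mathcal G_S}h+O(mp_S)$. Its variance is at most $\beta n_in_j+|\mathcal G_S|$, which is $O(m^2p_S^2/L)$ by (1) and (3). Bernstein's inequality finishes this case.

*Three networks.* Write $S=\{i,j,l\}$, where $p_l$ is the largest of the three rates. From (1) and (3),
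$$\beta\le p_l^2,\qquad \beta^2n_l\le p_l^2,\qquad 1/N_l\le p_l^2,\qquad \beta N_i,\ \beta N_j\le n_l. \tag{7}$$
Let $\Gamma$ be the set of linked pairs in $U_i\times U_j$. W.h.p.,
$$|\Gamma|=O\big(p_ip_j(\beta N_iN_j+s_{\{i,j\}})\big)=O(m^2p_i^2p_j^2/L). \tag{8}$$
Condition also on $\Gamma$. The variables
$$X_u=\sum_{(x,y)\in\Gamma}h(x,y,u)(Y_{ux}-b_{il})(Y_{uy}-b_{jl}),\qquad u\in U_l,$$
are then independent. Put
$$A_x=Y_{ux}-\beta_{il},\quad B_y=Y_{uy}-\beta_{jl},\quad \eta=b_{il}-\beta_{il},\quad \eta'=b_{jl}-\beta_{jl}.$$
The product in $X_u$ expands as $A_xB_y-\eta'A_x-\eta B_y+\eta\eta'$.

In $\sum_u\mathbb EX_u$, the first part contributes $(\alpha-\beta_{il})(\alpha-\beta_{jl})$ times the sum of $h$ over genuine triples linked on $\{i,j\}$. By Lemma 2, that sum is $\alpha p_ST_S+O(mp_S)$. The other parts contribute at most $(|\eta|+|\eta'|+n_l|\eta\eta'|)|\Gamma|$. This is $O(mp_S)$, because $n_l|\eta'|=O(1)$ and
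$$|\eta||\Gamma|=O\big(mp_ip_j(\beta N_j+1)/N_l\big)=O(mp_S),$$
and symmetrically for $\eta'$.

For fixed $u$, at most one $A_x$ has nonzero mean. Hence the $A_x$ are orthogonal, and $\mathbb EA_x^2\le\beta+z_{ux}$. The same holds for the $B_y$, so the products $A_xB_y$ are orthogonal too.

We now use $\sum_uz_{ux}\le1$ and $\sum_uz_{uy}\le1$, and we bound the degrees in $\Gamma$ by $n_j$ and $n_i$. Summed over $u$, the second moments of the four parts are at most
$$|\mathcal G_S|+(2\beta+\beta^2n_l)|\Gamma|,\qquad \eta'^2n_j(\beta n_l+1)|\Gamma|,$$
$$\eta^2n_i(\beta n_l+1)|\Gamma|,\qquad \eta^2\eta'^2n_in_jn_l|\Gamma|.$$
Both $\eta^2n_i$ and $\eta'^2n_j$ are $O(1/N_l)$. Therefore (1), (7) and (8) give
$$\sum_u\mathbb EX_u^2=O(|\mathcal G_S|+p_l^2|\Gamma|)=O(m^2p_S^2/L).$$
With $\tau=mp_S/L$, both the clipping bias and the Bernstein deviation are $O(mp_S)$. We may thus take
$$\hat T_S=\frac{\sum_u\psi_\tau(X_u)}{p_S\,\alpha(\alpha-b_{il})(\alpha-b_{jl})}.$$

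*Four or more networks.* Let $\ell=|S|\ge4$. Greedily select a maximal family $\mathcal P$ of disjoint tuples in the counting samples, each having all its pairs linked. Set
$$\hat T_S=\alpha^{-\binom\ell2}p_S^{-1}\sum_{\mathcal P}h.$$
Genuine tuples are pairwise disjoint. A fully linked tuple of $\mathcal G_S$ outside $\mathcal P$ therefore meets a false member of $\mathcal P$, and each false member meets at most $\ell$ genuine tuples. By Lemma 2, it suffices to show that $\mathcal P$ has $O(mp_S)$ false members w.h.p.

The whole population contains $O(N_1^t)$ tuples with exactly $t\ge2$ owners. In each of them, the number of pairs with different owners is at least
$$\tbinom\ell2-\tbinom{\ell-t+1}2=(t-1)(2\ell-t)/2\ge2(t-1).$$
By (3), $N_1^t\beta^{2(t-1)}=(\beta^2N_1^2)(\beta^2N_1)^{t-2}\le m$.

Any $k$ disjoint tuples are all sampled with probability at most $p_S^k$, and their links are independent. So $k$ disjoint, sampled, fully linked false tuples exist with probability at most $(Cmp_S)^k/k!$. Taking $C\ge1$ and $k=\lceil e^2Cmp_S\rceil\ge L$ bounds this by $e^{-L}$. $\square$

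*Proof of Theorem 1.* Let $\phi_R$ be the merge rule for a person whose accounts lie in the set $R$ of networks. Define
$$h_S=\sum_{\emptyset\ne R\subseteq S}(-1)^{|S|-|R|}\phi_R.$$
Then $|h_S|\le2^g$, and Möbius inversion gives $\phi_R=\sum_{\emptyset\ne S\subseteq R}h_S$. The total attribute over the merged retained networks is thus $\sum_ST_S$, where $T_S$ is formed with $h_S$.

Discarding the small networks affects at most $gm$ persons. Lemma 4, after rescaling $h_S$, therefore estimates the true total within $O(m)$. With $\phi\equiv1$, it also estimates the number of persons within $O(m)$. Let $\hat\mu$ be the ratio of the two estimates, clipped to $[0,1]$.

There are at least $N_1$ persons. If both errors are at most $N_1/2$, then $|\hat\mu-\mu|=O(m/N_1)=O(\epsilon)$. Otherwise $\epsilon\ge c$, and the claim is trivial. $\square$

### 3.5 Limits of Every Sampler

We use the following testing bound [16, Lemma 2.6]: any test between laws $P$ and $P'$ has error probabilities summing to at least $\frac12e^{-\mathrm{KL}(P\|P')}$. It therefore suffices to find two random instances whose means differ by $c\epsilon$ and whose observations have small divergence. We may first condition on an event of constant probability.

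Our random instances are invariant under relabeling the relevant accounts within each network. Given the history, the uncrawled ones among these accounts are exchangeable. We may thus assume that the sampler crawls them in a fixed order and uses its entire allowance. Friendship edges can be fixed independently of the construction, so the bounds also cover breadth-first and random-walk crawlers.

*Proof of Theorem 2(a).* Set all false-match rates to zero.

We begin with an urn of $K\ge8$ items, of which either $\lceil3K/8\rceil$ or $\lceil3K/8\rceil+k$ are odd, where $k\le K/8$. Draw $H\le K/4$ items without replacement. At each draw, the two conditional probabilities of an odd item lie in $[1/8,7/8]$ and differ by $O(k/K)$. The chain rule gives
$$\mathrm{KL}=O(Hk^2/K^2). \tag{9}$$

Let $S$ attain $\mathcal E_1$, and take $k=\lfloor cm\rfloor$. If $p_S$ exceeds a small constant, then $\mathcal E_1\ge c\,m^2p_1/N_1$, and we may replace $S$ by $\{1\}$. So we may assume that $S=\{j\}$ with $p_j\le1/4$, or that $|S|\ge2$ and $p_S$ is small.

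If $S=\{j\}$, make the networks disjoint. The items are the accounts of network $j$ in random order, with value 1 if odd and 0 otherwise. The two means differ by at least $k/(gN_1)$, and (9) is $O(m^2p_j/N_j)$.

If $\ell=|S|\ge2$, give value 1 to $\lfloor N_j/2\rfloor$ accounts in each network and value 0 to the rest, and disclose all values. Form $K=\lfloor s_S/2^{\ell-1}\rfloor$ disjoint groups at random, each with $2^{\ell-2}$ accounts of value 1 from every network in $S$. The groups are the items of the urn, and the odd ones form a uniformly random subset.

An odd group has one person for each odd-size subset of $S$. An even group has one person for each nonempty even-size subset. Each person owns accounts in exactly the networks of her subset, assigned at random within the group. Every other account has an owner of its own.

An odd group has one more person than an even group. At least $N_1/2$ persons have value 0, so the two means differ by at least $k/(2g^2N_1)$.

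Disclose the groups and the true matches among crawled accounts. Call a group *exposed* if it has a crawled account in every network of $S$. An unexposed group carries no information about its parity: deleting one element $j$ maps both the even and the odd subsets of $S$ bijectively onto the subsets of $S\setminus\{j\}$.

The number $H$ of exposed groups is independent of the parities and has mean $O(Kp_S)$. With probability at least $1/2$, we have $H\le CKp_S\le K/4$. In that case (9) is $O(m^2p_S/s_S)$. $\square$

For part (b), we must bound the divergence of a planted matching when it may be large. Write $(x)_f$ for the falling factorial.

**Lemma 5.** *Take two sets of sizes $n_i$ and $n_j$, and put $n=n_{ij}$ and $\nu=n_in_j$. Let $K\le n/8$, and suppose that $\beta>0$ and $\pi=K/\nu\le\beta/8$. Under $P_K$, a uniformly random matching of $K$ pairs is linked with probability $\alpha$, and all other pairs with probability $\beta/2$. Under $B_\pi$, all pairs are linked independently with probability $\beta_\pi=\beta/2+(\alpha-\beta/2)\pi$. Then*
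$$\mathrm{KL}(P_K\|B_\pi)=O\Big(1+\frac{K^4}{\beta^2\nu^2n}\Big).$$

*Proof.* The case $K=0$ is trivial. Otherwise put
$$\lambda=\frac{(\alpha-\beta/2)^2}{\beta_\pi(1-\beta_\pi)}\le\frac3\beta,\qquad \theta=\lambda\pi\le\frac12,\qquad y=\theta(1-\pi).$$
Let $Z$ and $Z'$ be independent copies of the matching, with $X$ common pairs. The second moment of the likelihood ratio is
$$1+\chi^2=\mathbb E\prod_e\big(1+\lambda(Z_e-\pi)(Z'_e-\pi)\big)
=(1-y)^{2K}(1+\lambda\pi^2)^{\nu-2K}\,\mathbb E\Big(1+\frac\lambda{(1-y)^2}\Big)^X.$$
Here we used the identity $(1+\lambda(1-\pi)^2)(1+\lambda\pi^2)=(1-y)^2+\lambda$.

Next, we have
$$\mathbb E\binom Xf=\binom Kf\frac{(K)_f}{(n_i)_f(n_j)_f},\qquad (n_i)_f(n_j)_f\ge\nu^fe^{-2f^2/n}\quad(f\le K).$$
Also $(1+\lambda\pi^2)^\nu\le e^{K\theta}$ and $1-y\le(1-\theta)e^{2\theta\pi}$. Expanding the power, and now letting $f\sim\mathrm{Bin}(K,\theta)$, we obtain
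$$1+\chi^2\le e^{4K\theta\pi}\,\mathbb E\big[\Phi(f)e^{2f^2/n}\big],\qquad \Phi(f)=e^{K\theta}(1-\theta)^{K-f}\frac{(K)_f}{K^f}.$$

For fixed $f$, the expression $\Phi(f)$ is largest at $\theta=f/K$. Its value there is $u_K/u_{K-f}$, where $u_q=q!(e/q)^q$ and $u_0=1$. By Stirling's formula, $u_q$ is of order $\sqrt{q+1}$. Hence
$$\mathbb E\Phi(f)^2\le C\,\mathbb E\frac{K+1}{K-f+1}\le\frac C{1-\theta}=O(1).$$
Hoeffding's inequality gives $\mathbb Ee^{(f-K\theta)^2/K}\le3$. Since $K\le n/8$, it follows that $\mathbb Ee^{4f^2/n}\le3e^{8K^2\theta^2/n}$. Finally,
$$K\theta\pi\le\theta K^2/n^2\le1+K^2\theta^2/n.$$
By the Cauchy–Schwarz inequality, $\mathrm{KL}\le\log(1+\chi^2)=O(1+K^2\theta^2/n)$. The bound $\theta\le3K/(\beta\nu)$ completes the proof. $\square$

*Proof of Theorem 2(b).* Assume that $\mathcal E_2$ is finite and attained by $i<j$. Put $k=\lfloor m/16\rfloor$ and $\bar\pi=k/(N_iN_j)\le\beta/16$. Give value 0 to the accounts of network $j$ and value 1 to all others. Set every false-match rate except $\beta_{ij}$ to zero.

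In the first instance, the networks are disjoint and $\beta_{ij}=\beta_{\bar\pi}\le\beta$. In the second, a uniformly random matching joins $k$ accounts of network $i$ to $k$ accounts of network $j$, and $\beta_{ij}=\beta/2$.

Under the priority rule, the two instances have the same total attribute, which is at least $N_1$. Their numbers of persons differ by $k$, so their means differ by at least $k/(g^2N_1)$.

The observed links have law $B_{\bar\pi}$ in the first instance. In the second they have law $P_K$, given the number $K$ of matched pairs that are crawled. This number has mean $\bar K=kp_ip_j\le n/16$. Its variance is at most $\bar K$, because the underlying indicators are negatively correlated. With probability at least $1/4$, therefore, $K\le2\bar K$ and $|K-\bar K|\le2\sqrt{\bar K}$.

Lemma 5 applies to each such $K$. The laws $P_K$ and $B_\pi$ have the same marginals, so
$$\mathrm{KL}(P_K\|B_{\bar\pi})=\mathrm{KL}(P_K\|B_\pi)+\mathrm{KL}(B_\pi\|B_{\bar\pi}).$$
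The first term is $O(1+\mathcal E_2)$. The second is $O((K-\bar K)^2/(\beta\nu))=O(\bar\pi/\beta)=O(1)$. The testing bound finishes the proof. $\square$

## 4. SAMPLING SCENARIOS

We now revisit the three scenarios of [1]. Throughout this section we assume the priority rule, a known bound $\beta$, and $\epsilon N_1\ge C$. Accounts of one person may disagree.

### 4.1 Size-Constrained Sampling

**Corollary 1.** *Let the total budget satisfy $g\le n\le N_1/4$, and let $\mathcal E^*$ be the exponent for $n_j=\min(N_j,\lfloor n/g\rfloor)$. This equal split achieves $Q(C\epsilon)\ge1-Ce^{-c\mathcal E^*}$. Every sampler with budget $n$, however it adapts its allocation, has $Q(c\epsilon)\le1-ce^{-C\mathcal E^*}$ on some instance.*

*Proof.* Any such sampler crawls at most $\min(N_j,n)$ accounts of network $j$. This is at most $2g$ times the equal share, so the corresponding exponent is $O(\mathcal E^*)$. Apply Theorems 1 and 2. $\square$

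### 4.2 Quality-Constrained Sampling

**Corollary 2.** *Let all networks have size $M$, let $\delta\le c$, and put*
$$n^*=M^{1-1/g}\Big(\frac{\log(1/\delta)}{\epsilon^2}\Big)^{1/g}+\mathbf 1_{\beta M\ge\epsilon}\Big(\frac{\beta^2M^4\log(1/\delta)}{\epsilon^4}\Big)^{1/3}.$$
*If $Cn^*\le M$, then $\lceil Cn^*\rceil$ accounts per network suffice for $Q(C\epsilon)\ge1-\delta$. With at most $\min(cn^*,M/4)$ accounts per network, every sampler has $Q(c\epsilon)<1-\delta$ on some instance.*

*Proof.* With $n$ accounts per network, $\mathcal E_1=\epsilon^2n^g/M^{g-1}$. Also, $\mathcal E_2=\epsilon^4n^3/(\beta^2M^4)$ if $\beta M\ge\epsilon$, and $\mathcal E_2=\infty$ otherwise. Compare both with $\log(1/\delta)$ in Theorems 1 and 2. $\square$

### 4.3 Time-Constrained Sampling

The exponent is nondecreasing in each $n_j$. Our guarantee therefore never suffers when one network is crawled faster than the others. Unlimited time, however, cannot compensate for a poor oracle.

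**Corollary 3.** *Let all networks have size $M\to\infty$ and be crawled completely. Then $\mu$ can be estimated consistently, uniformly over all instances, if and only if $\beta\sqrt M\to0$.*

*Proof.* If $\beta\sqrt M\to0$, then $\mathcal E\ge\min\{\epsilon^2M,\epsilon^4/(\beta^2M)\}\to\infty$ for every fixed $\epsilon$, and Theorem 1 applies. Otherwise, $\mathcal E_2$ is bounded along a subsequence for $\epsilon=1$, and Theorem 2(b) applies. $\square$

## 5. CONCLUSION

We have replaced the Chebyshev guarantee for joint sampling by an exponential one that includes the cost of learning both the overlaps and the false-match rates. Under the restrictions of Theorem 2, its exponent is optimal up to constants. The results concern estimates of bounded means and do not produce a representative output graph. Dependent oracle errors, a growing number of networks, and clustering coefficients remain to be treated.
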